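# A Short Proof of Asymptotic Normality for Functionals of M-Estimands under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When a contextual bandit algorithm collects the data, the variance of an estimator depends on the path of the experiment, and ordinary Wald intervals can fail. Leiner, Bibaut, Kallus, Ramdas and Khamaru (2026) showed that a variance-stabilized one-step estimator of a smooth functional of an M-estimand remains asymptotically normal, and that the stabilizing variances can be estimated by reweighting past data. We give short proofs of both statements. For normality, we apply the martingale central limit theorem to the fitted increments themselves. Each of its hypotheses takes one inequality, and no empirical remainder arises. For the variance estimator, a single finite cover of the policy class and a second moment calculation replace the maximal inequality. The proofs also need fewer hypotheses: the Lindeberg assumption is dropped, the entropy rate is relaxed to total boundedness, and the importance weights in the variance theorem may grow like $T^{1/3}$ rather than $T^{1/8}$. The same three inequalities yield the accompanying self-normalized limit theorem.

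## 1 Introduction

Adaptive experiments use past outcomes to choose future actions. The conditional variance of an importance-weighted observation then changes with the history and need not settle down, so even an unbiased estimator can have a non-Gaussian limit.

One remedy divides each observation by a predictable estimate of its conditional standard deviation. Luedtke and van der Laan (2016) used this device for optimal treatment values, and Hadad et al. (2021) and Bibaut et al. (2021) developed it for bandit data. Leiner et al. (2026) combine it with automatic debiasing (Chernozhukov et al., 2022; van der Laan et al., 2026) to cover smooth functionals of nonparametric M-estimands. Their main result is a central limit theorem (their Theorem 2), made usable by a consistency theorem for a plug-in variance estimator (their Theorem 4).

The existing proofs have many parts. The normality proof separates an oracle martingale from four empirical remainder terms. The variance proof bounds the *additive* error of a variance that may diverge, uniformly over a class of policies, and so calls on empirical process theory. Related variance estimators are also analyzed with empirical process tools (Bibaut et al., 2021; Zenati et al., 2026; Whitehouse et al., 2026).

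**Summary of Contributions.** We reprove the three limit theorems of Leiner et al. (2026) for the same estimators and under weaker hypotheses. We keep their theorem numbers.

1. We prove **asymptotic normality** (Theorem 2) without splitting off an oracle sum. The conditional moments of the fitted increments are integrals under one fixed law, and a deterministic bound (Lemma 1) controls all of them.
2. We prove **consistency of the variance estimator** (Theorem 4) by working with *relative* error. Changing a policy by a factor close to one changes both the true and the estimated variance by a factor close to one, however large the weights are. It therefore suffices to treat a bounded number of nonrandom policies.
3. We obtain the **self-normalized limit** (Theorem 3) from the inequalities used for Theorem 2.

*Table 1: Ingredients and hypotheses of the two treatments.*

| | Leiner et al. (2026) | This paper |
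|---|---|---|
| Normality | Martingale CLT for the oracle sum; three first-order and one second-order empirical remainder; two stopping arguments | Martingale CLT for the statistic itself; three inequalities |
| Variance estimation | Martingale maximal inequality; truncation and tail analysis; split into early and late rounds; Hardy's inequality | Second moments for one policy; one finite cover |
| Lindeberg condition | Assumed | Derived |
| Policy class | Entropy $\lesssim\epsilon^{-p}$ with $p<2$, or logarithmic | Totally bounded, uniformly in $T$ |
| Weights in Theorem 4 | $O(T^{1/8})$ | $O_p(T^{1/3})$ |

**Paper Organization.** Section 2 describes the experiment and the target. Section 3 states the results, and Section 4 concludes. Appendix A attributes the ideas we borrow, Appendix B contains the proofs, and Appendix C records the classical martingale limit theorem, which is the only limit theorem we cite.

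**Notation.** We write $Pf=\int f\,dP$. If $f$ is random, only its argument is integrated. The symbols $\partial_\theta f[h]$, $\partial_\theta^2f[h,u]$ and $\partial_\eta\partial_\theta f[h,v]$ denote directional derivatives, the last being the derivative of $\partial_\theta f[h]$ in the $\eta$-direction $v$. Unmarked sums and maxima run over $t=1,\dots,T$, and limits are taken as $T\to\infty$.

## 2 Problem Setup

Round $t$ produces a context, an action and an outcome, $Z_t=(C_t,A_t,Y_t)$. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. An object indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable (jointly with its argument, if it is a function). Policies and estimators may depend on the horizon $T$ unless we say otherwise.

**Assumption 1 (Sampling).** Given $\mathcal F_{t-1}$, the observation $Z_t$ has law
$$P_t(dz)=P_C(dc)\,\pi_t(a\mid c)\,\mu(da\mid c)\,P_Y(dy\mid c,a),$$
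where $P_C,\mu,P_Y$ are fixed and $\pi_t$ is known and predictable. The evaluation law $P_e$ has the same form with a fixed known density $\pi_e$, and $P_e\ll P_t$ almost surely.

For a policy $\pi$, regard $r_\pi=\pi_e/\pi$ as a function of $z$, set to zero where $\pi=0$. Put
$$r_t=r_{\pi_t},\qquad w_t=r_t(Z_t),\qquad K_T=\max_t\|r_t\|_{L^\infty(P_e)}.$$
Since $r_t=dP_e/dP_t$, every predictable $f$ that is nonnegative or $P_e$-integrable satisfies
$$\mathbb E_{t-1}[w_tf(Z_t)]=P_ef. \tag{1}$$

Let $\Theta$ and $\Upsilon$ be normed linear spaces, $\ell_{\theta,\eta}$ a loss, and $\eta_0\in\Upsilon$ the true nuisance parameter. For a given map $m_\theta(z)$, the M-estimand and the target are
$$\theta_0=\operatorname*{argmin}_{\theta\in\Theta}P_e\ell_{\theta,\eta_0},\qquad \Psi=P_em_{\theta_0}.$$
A subscript $0$ on $m$ or $\ell$ indicates evaluation at $(\theta_0,\eta_0)$.

## 3 Main Results

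We work under the regularity conditions of Leiner et al. (2026).

**Assumption 2 (Regularity).** The minimizer $\theta_0$ exists and is unique, and the following hold.

- (a) Near $\theta_0$, the loss is twice and $m_\theta$ is once Fréchet differentiable in $\theta$.
- (b) $P_e\partial_\theta\ell_0[h]=0$ for all $h\in\Theta$.
- (c) $P_e\partial_\eta\partial_\theta\ell_0[h,v]=0$ for all $h\in\Theta$ and $v\in\Upsilon$.
- (d) The form $H(h,u)=P_e\partial_\theta^2\ell_0[h,u]$ satisfies $H(h,h)\ge c_0\|h\|^2$ for some $c_0>0$.

We also keep their envelope condition, stated as Assumption 3 in Appendix B.1. As explained there, the completion $\bar\Theta$ of $\Theta$ contains a unique $\alpha_0$ with
$$H(\alpha_0,h)=P_e\partial_\theta m_0[h]\quad\text{for all }h\in\Theta. \tag{2}$$
Collect the unknowns into $\lambda=(\theta,\eta,\alpha)\in\Theta\times\Upsilon\times\bar\Theta$, normed by the sum of the three norms, and let $\lambda_0=(\theta_0,\eta_0,\alpha_0)$. Define
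$$F_\lambda=m_\theta-\partial_\theta\ell_{\theta,\eta}[\alpha],\qquad g_\lambda=F_\lambda-\Psi,\qquad \varphi=g_{\lambda_0}.$$
Thus $\varphi$ is the influence function. The loss enters our proofs only through the following lemma.

**Lemma 1 (Local bounds at the evaluation law).** *Under Assumptions 2 and 3, there are $\rho>0$ and $G\in L^4(P_e)$ such that, whenever $\delta=\|\lambda-\lambda_0\|\le\rho$,*
$$|g_\lambda|\le G,\qquad |g_\lambda-\varphi|\le \delta\,G,\qquad |P_eg_\lambda|\le\delta^2P_eG.$$

### 3.1 One-step estimator and asymptotic normality

Let $\hat\lambda_t=(\hat\theta_t,\hat\eta_t,\hat\alpha_t)$ be predictable, and write $\delta_t=\|\hat\lambda_t-\lambda_0\|$, $F_t=F_{\hat\lambda_t}$ and $g_t=g_{\hat\lambda_t}$. Let $\hat\sigma_t>0$ be a predictable estimate of $\sigma_t$, where
$$\sigma_t^2=\mathbb E_{t-1}[w_t^2\varphi(Z_t)^2]=P_e[r_t\varphi^2].$$
The stabilized one-step estimator is
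$$\hat\Psi_T^{\rm os}=\hat W_T^{-1}\sum_t\hat\sigma_t^{-1}w_tF_t(Z_t),\qquad \hat W_T=\sum_t\hat\sigma_t^{-1}w_t.$$

**Theorem 2 (CLT for the one-step estimator).** *Suppose Assumptions 1–3 hold, together with*

- *(2a) $\sum_t\delta_t^4=o_p(1)$;*
- *(2b) $K_T=O_p(T^{1/3})$;*
- *(2c) $T^{-1}\sum_t\sigma_t^2/\hat\sigma_t^2\xrightarrow{p}1$, and $\min_t\hat\sigma_t\ge c$ almost surely for a constant $c>0$.*

*Then*
$$\frac{\hat W_T}{\sqrt T}\,(\hat\Psi_T^{\rm os}-\Psi)\xrightarrow{d}N(0,1).$$

Condition (2a) is equivalent to the three rate conditions of the original theorem, (2b) follows from its almost sure overlap bound, and (2c) is unchanged. The original Lindeberg condition is not needed.

**Remark.** We use (2a) only through
$$\Pr\Big(\max_t\delta_t\le\rho\Big)\to1,\qquad \sum_t\delta_t^2=o_p(\sqrt T). \tag{3}$$
These follow from $\max_t\delta_t^4\le\sum_t\delta_t^4$ and $\sum_t\delta_t^2\le(T\sum_t\delta_t^4)^{1/2}$. Hence (3) may replace (2a) in all three theorems. For a sequence of estimators that does not depend on $T$, condition (2a) forces every $\delta_t$ to vanish, whereas (3) allows errors bounded by $\rho$ that decay as $o(t^{-1/4})$.

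If the average variance has a possibly random limit, stabilization can be skipped. Choose integers $n=n_T\to\infty$ with $n=o(T)$, let $W_T=\sum_tw_t$, and define
$$\bar\Psi=\frac1n\sum_{t=n+1}^{2n}w_tF_n(Z_t),\qquad \hat S_T=\frac1{W_T}\sum_tw_tF_t(Z_t),\qquad \hat V_T=\frac1{W_T^2}\sum_{t=2n+1}^Tw_t^2\{F_t(Z_t)-\bar\Psi\}^2.$$

**Theorem 3 (Self-normalized CLT).** *Let the data be the first $T$ rounds of a single infinite experiment. Suppose Assumptions 1–3, (2a) and (2b) hold, together with*

- *(3a) $\delta_n=o_p(n^{-1/4})$;*
- *(3b) $K_T=o_p(n^{1/2})$;*
- *(3c) $T^{-1}\sum_t\sigma_t^2\xrightarrow{p}\kappa$, where $0<\kappa<\infty$ almost surely.*

*Then $\hat V_T^{-1/2}(\hat S_T-\Psi)\xrightarrow{d}N(0,1)$.*

The original proof likewise takes the experiment to be a fixed sequence. The estimates $\hat\lambda_t$ may still depend on $T$.

### 3.2 Estimating Conditional Variances

It remains to supply estimates satisfying (2c). Let $\hat\Psi_i$ be a predictable estimate of $\Psi$, and put $\hat\varphi_i=F_i-\hat\Psi_i$. Leiner et al. (2026) take $\hat\sigma_1$ to be a positive constant and set
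$$\hat\sigma_t^2=\frac1{t-1}\sum_{i<t}w_i\,r_t(Z_i)\,\hat\varphi_i(Z_i)^2,\qquad t\ge2. \tag{4}$$

The difficulty is that $r_t$ depends on the observations being averaged, so some restriction on the policies is needed. Let $N(\epsilon,\Pi)$ be the covering number of a class $\Pi$ in the distance $\|\log\pi-\log\pi'\|_\infty$. Distance at most $\epsilon$ means that $e^{-\epsilon}\pi'\le\pi\le e^\epsilon\pi'$ everywhere.

**Theorem 4 (Consistency of the variance estimator).** *Suppose Assumptions 1–3, (2a) and (2b) hold, and define $\hat\sigma_t$ by (4). Assume that*

- *(4a) almost surely $\pi_1,\dots,\pi_T$ lie in a nonrandom class $\Pi_T$, where $\sup_TN(\epsilon,\Pi_T)<\infty$ for each $\epsilon>0$;*
- *(4b) $\sum_t(\hat\Psi_t-\Psi)^2=o_p(\sqrt T)$, and $\min_t\hat\sigma_t\ge c$ almost surely for a constant $c>0$.*

*Then*
$$\frac1T\sum_t\Big(\frac{\sigma_t}{\hat\sigma_t}-1\Big)^2\xrightarrow{p}0. \tag{5}$$
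*In particular, (2c) and the conclusion of Theorem 2 hold.*

The original entropy bound, whose constant does not depend on $T$, implies (4a). Both parts of (4b) are among the original hypotheses. We do not use the $O(T^{1/8})$ overlap bound, the lower bound on $\sigma_t$, or the condition $\max_t|\hat\Psi_t|=O_p(1)$.

## 4 Conclusion

Normality of the stabilized estimator follows from the mean value theorem, a change of measure and the martingale CLT. Consistency of its variance estimator needs only second moments and a finite cover, and it holds under the same overlap rate as the CLT. The covering argument relies on the uniform distance between log-policies. Classes of threshold rules over continuous contexts are typically not totally bounded in this distance, so they fall outside both Theorem 4 and the original theorem.

## Appendix A: Relationship to Prior Work

**Normality.** The framework, the estimators and the original forms of Theorems 2–4 are due to Leiner et al. (2026). The Hessian representer (2) comes from van der Laan et al. (2026). Lemma 1 is a coarse form of the Taylor bounds in those two papers, and we prove it directly. Applying a martingale CLT to fitted increments follows Luedtke and van der Laan (2016), Bibaut et al. (2021) and Saco (2026). In the last two works, the fitted increments are exact martingale differences. Allowing negligible conditional means in the CLT goes back at least to Dvoretzky (1972).

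**Variance estimation.** Reweighting past observations to the current policy appears in Bibaut et al. (2021). That paper and Zenati et al. (2026) assume $L^2$ bracketing entropy bounds, and their permitted exploration rate depends on the entropy exponent. Whitehouse et al. (2026) use chaining under a pseudo-dimension condition and allow much faster decay of propensities. These results concern other scores and policy classes, and Theorem 4 does not subsume them.

Our covering step is a multiplicative version of the classical bracketing proof of the Glivenko–Cantelli theorem (van der Vaart, 1998, Theorem 19.4). What we add is the observation that, for the ratio $\sigma_t/\hat\sigma_t$, the mesh of the cover need not shrink as the weights grow.

## Appendix B: Deferred Proofs

### B.1 Deferred Assumptions

**Assumption 3 (Envelope).** There is $B\in L^4(P_e)$ such that the following bounds hold pointwise in $z$, for all $h,u\in\Theta$ and $v\in\Upsilon$, and for all $(\theta,\eta)$ and $(\theta',\eta')$ in a fixed neighborhood of $(\theta_0,\eta_0)$:
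$$|m_\theta|\le B,\qquad |\partial_\theta m_\theta[h]|\le B\|h\|,\qquad |\partial_\theta\ell_0[h]|\le B\|h\|,$$
$$|\partial_\theta^2\ell_{\theta,\eta}[h,u]|\le B\|h\|\|u\|,\qquad |\partial_\eta\partial_\theta\ell_{\theta,\eta}[h,v]|\le B\|h\|\|v\|.$$
Moreover, with $d=\|\theta-\theta'\|+\|\eta-\eta'\|$,
$$\begin{aligned}
|(\partial_\theta m_\theta-\partial_\theta m_{\theta'})[h]|&\le B\|\theta-\theta'\|\|h\|,\\
|(\partial_\theta^2\ell_{\theta,\eta}-\partial_\theta^2\ell_{\theta',\eta'})[h,u]|&\le Bd\,\|h\|\|u\|,\\
|(\partial_\eta\partial_\theta\ell_{\theta,\eta}-\partial_\eta\partial_\theta\ell_{\theta',\eta'})[h,v]|&\le Bd\,\|h\|\|v\|.
\end{aligned}$$

The form $H$ is symmetric, and $c_0\|h\|^2\le H(h,h)\le(P_eB)\|h\|^2$. So $H$ makes $\bar\Theta$ a Hilbert space on which $h\mapsto P_e\partial_\theta m_0[h]$ is bounded, and the Riesz representation theorem gives (2). The derivatives extend by continuity to directions in $\bar\Theta$. The bounds above persist, and Assumption 2(b) and (c) persist by dominated convergence.

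### B.2 Proof of Lemma 1

Choose $\rho\le1$ so that Assumptions 2 and 3 apply within distance $\rho$ of $(\theta_0,\eta_0)$. Write $\lambda-\lambda_0=(h,v,u)$. Fix $z$ and, for now, suppose $\alpha\in\Theta$. Move from $\lambda_0$ to $\lambda$ by changing first $\alpha$, then $\theta$, then $\eta$. By linearity in $\alpha$ and the mean value theorem,
$$g_\lambda-\varphi=-\partial_\theta\ell_0[u]+\big\{\partial_\theta m_{\theta'}[h]-\partial_\theta^2\ell_{\theta',\eta_0}[\alpha,h]\big\}-\partial_\eta\partial_\theta\ell_{\theta,\eta'}[\alpha,v]$$
for some $\theta'\in[\theta_0,\theta]$ and $\eta'\in[\eta_0,\eta]$. Compare this with
$$D=-\partial_\theta\ell_0[u]+\big\{\partial_\theta m_0[h]-\partial_\theta^2\ell_0[\alpha_0,h]\big\}-\partial_\eta\partial_\theta\ell_0[\alpha_0,v].$$
Assumption 3 gives $|g_\lambda-\varphi|\le(1+\|\alpha\|)B\delta$ and
$$\begin{aligned}|g_\lambda-\varphi-D|&\le B\big\{\|h\|^2+\|u\|(\|h\|+\|v\|)\big\}+B\|\alpha\|\big\{\|h\|^2+(\|h\|+\|v\|)\|v\|\big\}\\&\le(1+\|\alpha\|)B\delta^2.\end{aligned}$$
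These two bounds did not require $u$ to be small, and they extend to $\alpha\in\bar\Theta$ by continuity.

The three terms of $D$ have $P_e$-mean zero by Assumption 2(b), equation (2) and Assumption 2(c), respectively. Also $P_e\varphi=0$ and $|\varphi|\le|\Psi|+(1+\|\alpha_0\|)B$. Since $\delta\le1$ and $\|\alpha\|\le\|\alpha_0\|+1$, all three claims hold with $G=|\varphi|+(2+\|\alpha_0\|)B$. ∎

From here on, let $\tau(M)=P_e[G^4\mathbf 1\{G>M\}]$. This tends to zero as $M\to\infty$.

### B.3 Proof of Theorem 2

Put $a_t=1/\hat\sigma_t$ and
$$X_t=T^{-1/2}a_tw_tg_t(Z_t),\qquad V_T=\frac1T\sum_ta_t^2\sigma_t^2.$$
The statistic in the theorem is exactly $\sum_tX_t$. We check the three hypotheses of the martingale CLT in the form of Lemma 5. By (3), we may compute on the event $\{\max_t\delta_t\le\rho\}$, where Lemma 1 applies to every $g_t$. Each conditional expectation is evaluated by (1).

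**Conditional means.** By (3),
$$\sum_t|\mathbb E_{t-1}X_t|=\frac1{\sqrt T}\sum_ta_t|P_eg_t|\le\frac{P_eG}{c\sqrt T}\sum_t\delta_t^2=o_p(1). \tag{6}$$

**Conditional second moments.** Apply the triangle inequality for the seminorm $(f_t)_t\mapsto(T^{-1}\sum_ta_t^2P_e[r_tf_t^2])^{1/2}$. With (2b) and (3), it gives
$$\Big\{\Big(\sum_t\mathbb E_{t-1}X_t^2\Big)^{1/2}-V_T^{1/2}\Big\}^2\le\frac1T\sum_ta_t^2P_e[r_t(g_t-\varphi)^2]\le\frac{K_TP_eG^2}{c^2T}\sum_t\delta_t^2=o_p(1). \tag{7}$$

**Lindeberg condition.** For $\epsilon>0$,
$$\sum_t\mathbb E_{t-1}[X_t^2\mathbf 1\{|X_t|>\epsilon\}]\le\frac1{\epsilon^2}\sum_t\mathbb E_{t-1}[X_t^4\mathbf 1\{|X_t|>\epsilon\}]\le\frac{K_T^3}{\epsilon^2c^4T}\,\tau\Big(\frac{\epsilon c\sqrt T}{K_T}\Big)=o_p(1), \tag{8}$$
because $K_T^3/T=O_p(1)$ and $\sqrt T/K_T\xrightarrow{p}\infty$.

Since $V_T\xrightarrow{p}1$ by (2c), we conclude that $\sum_tX_t\xrightarrow{d}N(0,1)$. ∎

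### B.4 Proof of Theorem 3

Inequalities (6)–(8) hold for any predictable $a_t\in[0,1/c]$. Take $a_t=1$, so that $X_t=T^{-1/2}w_tg_t(Z_t)$. By (3c) and Lemma 5,
$$\sum_tX_t^2\xrightarrow{p}\kappa,\qquad \frac{\sum_tX_t}{(\sum_tX_t^2)^{1/2}}\xrightarrow{d}N(0,1). \tag{9}$$
The numerator equals $T^{-1/2}W_T(\hat S_T-\Psi)$. For the denominator, the Euclidean triangle inequality gives
$$\Big|T^{-1/2}W_T\hat V_T^{1/2}-\Big(\sum_tX_t^2\Big)^{1/2}\Big|\le\Big(\sum_{t\le2n}X_t^2\Big)^{1/2}+|\bar\Psi-\Psi|\Big(\frac1T\sum_tw_t^2\Big)^{1/2}.$$
As $\kappa>0$, it suffices to show that both terms on the right are $o_p(1)$.

**Discarded rounds.** Use (6)–(8) with $a_t=\mathbf 1\{t\le2n\}$. Condition (3c) at horizon $2n$ gives $V_T=(2n/T)\,O_p(1)=o_p(1)$. Lemma 5 with limit zero then gives $\sum_{t\le2n}X_t^2\xrightarrow{p}0$.

**Centering.** Let $\xi_t=n^{-3/4}\{w_tF_n(Z_t)-\Psi\}\mathbf 1\{n<t\le2n\}$. When $\delta_n\le\rho$,
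$$\sum_t|\mathbb E_{t-1}\xi_t|\le n^{1/4}\delta_n^2P_eG,\qquad \sum_t\mathbb E_{t-1}\xi_t^2\le\frac{2K_TP_e(G+|\Psi|)^2+2\Psi^2}{\sqrt n}.$$
Both bounds are $o_p(1)$ by (3a) and (3b), and the second implies the Lindeberg condition. Lemma 5 with limit zero gives $n^{1/4}(\bar\Psi-\Psi)=\sum_t\xi_t=o_p(1)$. By (1), $w_t\le K_T$ almost surely and $\mathbb Ew_t=1$. Hence $T^{-1}\sum_tw_t^2\le K_TW_T/T=o_p(\sqrt n)$, and the second term vanishes as well. ∎

### B.5 Proof of Theorem 4

Write $\|x\|_T=(T^{-1}\sum_{t=2}^Tx_t^2)^{1/2}$. For a function $r\ge0$, define
$$s(r)=\big(P_e[r\varphi^2]\big)^{1/2},\qquad \hat s_t(r)=\Big(\frac1{t-1}\sum_{i<t}w_i\,r(Z_i)\,\hat\varphi_i(Z_i)^2\Big)^{1/2}.$$
Then $\sigma_t=s(r_t)$ and $\hat\sigma_t=\hat s_t(r_t)$.

Fix $b>0$, put $K=bT^{1/3}$, and introduce the predictable, nonincreasing indicators
$$I_t=\mathbf 1\Big\{\max_{i\le t}\|r_i\|_{L^\infty(P_e)}\le K,\quad \sum_{i\le t}P_e(\hat\varphi_i-\varphi)^2\le\sqrt T\Big\}.$$
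Because $\hat\varphi_i-\varphi=(g_i-\varphi)-(\hat\Psi_i-\Psi)$, Lemma 1, (3) and (4b) give $\sum_{i\le T}P_e(\hat\varphi_i-\varphi)^2=o_p(\sqrt T)$. Together with (2b), this shows that
$$\lim_{b\to\infty}\limsup_{T\to\infty}\Pr(I_T=0)=0. \tag{10}$$

**Step 1: one nonrandom policy.** We show that there is a sequence $\gamma_T\to0$ such that every nonrandom $r\ge0$ with $\|r\|_{L^\infty(P_e)}\le K$ satisfies
$$\mathbb E\big[I_T\|\hat s(r)-s(r)\|_T^2\big]\le\gamma_T. \tag{11}$$

Let $Q_tf=(t-1)^{-1}\sum_{i<t}w_if(Z_i)$ and $\tilde s_t(r)=(Q_t[r\varphi^2])^{1/2}$. The Euclidean triangle inequality, (1) and the definition of $I_i$ give
$$\mathbb E\big[I_T\{\hat s_t(r)-\tilde s_t(r)\}^2\big]\le\frac1{t-1}\,\mathbb E\sum_{i<t}I_iP_e[r(\hat\varphi_i-\varphi)^2]\le\frac{K\sqrt T}{t-1}. \tag{12}$$
For nonrandom $f\in L^2(P_e)$, the variables $I_i\{w_if(Z_i)-P_ef\}$ are martingale differences with variance at most $KP_ef^2$. Therefore
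$$\mathbb E\big[I_T(Q_tf-P_ef)^2\big]\le\frac{KP_ef^2}{t-1}. \tag{13}$$

Taking $f=r\varphi^2$ and using $(\sqrt x-\sqrt y)^2\le|x-y|$ bounds $\mathbb E[I_T\{\tilde s_t(r)-s(r)\}^2]$ by $\{K^3P_e\varphi^4/(t-1)\}^{1/2}$. The average of this over $t$ is $O(\sqrt{K^3/T})$. Under the original overlap condition we could take $K=bT^{1/8}$, and (11) would already follow.

To reach the rate $T^{1/3}$, write $r\varphi^2=f_1+f_2$ with $f_1=r\varphi^2\mathbf 1\{G\le M\}$. Then $P_ef_1^2\le KM^2P_ef_1$ and $P_ef_2^2\le K^2\tau(M)$. By the triangle inequality in $\mathbb R^2$,
$$\{\tilde s_t(r)-s(r)\}^2\le\sum_{j=1}^2\big(\sqrt{Q_tf_j}-\sqrt{P_ef_j}\big)^2\le\frac{(Q_tf_1-P_ef_1)^2}{P_ef_1}+|Q_tf_2-P_ef_2|.$$
If $P_ef_1=0$, then $Q_tf_1=0$ almost surely and the fraction is omitted. Now (13) gives
$$\mathbb E\big[I_T\{\tilde s_t(r)-s(r)\}^2\big]\le\frac{K^2M^2}{t-1}+\Big(\frac{K^3\tau(M)}{t-1}\Big)^{1/2}. \tag{14}$$
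Take $M=\log T$ and average (12) and (14) over $t$. This proves (11) with
$$\gamma_T=2\big(K\sqrt T+K^2M^2\big)\frac{1+\log T}{T}+4\sqrt{b^3\tau(M)}\longrightarrow0.$$

**Step 2: one finite cover.** Fix $\epsilon>0$ and let $N=\sup_TN(\epsilon/2,\Pi_T)$. Cover $\Pi_T$ by at most $N$ balls of radius $\epsilon/2$. From each ball choose a policy $\pi\in\Pi_T$ with $\|r_\pi\|_{L^\infty(P_e)}\le K$, if there is one. Let $\mathcal R$ be the nonrandom set of the corresponding ratios $r_\pi$.

On $\{I_T=1\}$, each $r_t$ satisfies $e^{-\epsilon}r\le r_t\le e^\epsilon r$ for some $r\in\mathcal R$. Both $s(\cdot)^2$ and $\hat s_t(\cdot)^2$ are linear and monotone. So $\sigma_t$ is within a factor $e^{\epsilon/2}$ of $s(r)$, and $\hat\sigma_t$ is within the same factor of $\hat s_t(r)$. With $\Delta=|\hat s_t(r)-s(r)|$, it follows that
$$e^{-\epsilon}\hat\sigma_t-\Delta\le\sigma_t\le e^\epsilon\hat\sigma_t+e^\epsilon\Delta.$$
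Dividing by $\hat\sigma_t\ge c$ gives, for $t\ge2$,
$$\Big|\frac{\sigma_t}{\hat\sigma_t}-1\Big|\le e^\epsilon-1+\frac{e^\epsilon}{c}\sum_{r\in\mathcal R}|\hat s_t(r)-s(r)|.$$
Taking the norm $\|\cdot\|_T$ and applying (11) to each $r\in\mathcal R$, we obtain
$$\mathbb E\big[I_T\|\sigma/\hat\sigma-1\|_T\big]\le e^\epsilon-1+\frac{e^\epsilon N}{c}\sqrt{\gamma_T}.$$

Let $T\to\infty$ and then $\epsilon\downarrow0$. The left side tends to zero for every $b$, so (10) gives $\|\sigma/\hat\sigma-1\|_T\xrightarrow{p}0$. The first round contributes $O_p(T^{-2/3})$ to (5), because $\sigma_1^2\le K_TP_e\varphi^2$. This proves (5). Finally, $\{(T^{-1}\sum_t\sigma_t^2/\hat\sigma_t^2)^{1/2}-1\}^2$ is at most the left side of (5), so (2c) holds. ∎

## Appendix C: Auxiliary Lemmas

For each $T$, let $X_1,\dots,X_T$ be adapted to a filtration. Both the variables and the filtration may depend on $T$. Consider the conditions

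- (M) $\sum_t|\mathbb E_{t-1}X_t|\xrightarrow{p}0$;
- (V) $\sum_t\mathbb E_{t-1}X_t^2\xrightarrow{p}\kappa$, where $\kappa$ is almost surely finite;
- (L) $\sum_t\mathbb E_{t-1}[X_t^2\mathbf 1\{|X_t|>\epsilon\}]\xrightarrow{p}0$ for every $\epsilon>0$.

Conditional means are taken where the conditional second moment is finite, and are set to zero elsewhere.

**Fact (Martingale CLT; Hall and Heyde, 1980, Theorem 2.23, and Corollaries 3.1–3.2 with the accompanying remarks).** *Let the $X_t$ be square-integrable martingale differences satisfying (V) and (L). Then the following hold.*

1. *If $\kappa\ge0$ is constant, then $\sum_tX_t\xrightarrow{d}N(0,\kappa)$.*
2. *$\sum_tX_t^2\xrightarrow{p}\kappa$.*
3. *If the filtration does not depend on $T$ and $\kappa>0$ almost surely, then $\sum_tX_t/(\sum_tX_t^2)^{1/2}\xrightarrow{d}N(0,1)$.*

Theorem 2 uses only part 1. Parts 2 and 3 are used only for Theorem 3, and the proof of (5) uses none of them.

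**Lemma 5.** *The conclusions of the Fact hold for any adapted variables satisfying (M), (V) and (L).*

*Proof.* By (L) with $\epsilon=1/2$, we have $\max_t\mathbb E_{t-1}X_t^2\le1/4+o_p(1)$. Multiplying $X_t$ by the predictable indicator $\mathbf 1\{\mathbb E_{t-1}X_t^2\le1\}$ therefore changes nothing with probability tending to one, so we may assume square integrability.

Let $\nu_t=\mathbb E_{t-1}X_t$. By (M), both $\sum_t\nu_t$ and $\sum_t\nu_t^2$ are $o_p(1)$. Replacing $X_t$ by $X_t-\nu_t$ thus changes each of $\sum_tX_t$, $(\sum_tX_t^2)^{1/2}$ and $\sum_t\mathbb E_{t-1}X_t^2$ by $o_p(1)$. It also preserves (L), since
$$(x-\nu)^2\mathbf 1\{|x-\nu|>2\epsilon\}\le4x^2\mathbf 1\{|x|>\epsilon\}+4\nu^2.$$
Apply the Fact to $X_t-\nu_t$. ∎
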